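# A SUM-OF-SQUARES PROOF OF THE ZHANG–GOLUB THEOREM ON ORTHOGONAL TENSOR DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Golub showed that a real tensor of order at least three has at most one orthogonal decomposition, and that when one exists it is found by repeatedly subtracting a best rank-one approximation. In this paper, we derive their theorem from a single identity, which writes the least squares error, less its optimal value, as a sum of squares. The theorem follows by reading off when the squares vanish. The same calculation gives a Frobenius norm perturbation bound that needs no separation between the sizes of the terms, although its constant grows exponentially with the number of steps.

**Key words.** rank-one approximation, orthogonal tensor decomposition, sum of squares

**AMS subject classifications.** 15A69, 65F30

## 1. Introduction of the problem.

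The singular value decomposition (SVD) of a matrix can be built one term at a time, by fitting a rank-one matrix to whatever remains. For tensors of higher order this approach fails in general. The main structural result of Zhang and Golub [10, Theorem 3.2] is that it succeeds for orthogonally decomposable tensors, a class that arises in independent component analysis. They also showed that from order three on the decomposition is unique, even when several terms have the same norm. Uniqueness for order three was known earlier [6].

The proof in [10] replaces the least squares problem by the maximization of a generalized Rayleigh quotient. It then derives the Lagrange equations and examines the largest coordinate of a maximizer. Several other arguments are now available. Boralevi, Draisma, Horobeţ, and Robeva [2, Proposition 7] obtain uniqueness from the SVD of a generic contraction. Derksen [4, Theorems 1.6 and 1.8] obtains uniqueness and the optimal value from Hölder's inequality, in a more general setting. One may also unfold the tensor and use the Eckart–Young theorem with its case of equality; see [9] for the optimal truncation of such decompositions.

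The shortest earlier proof of the whole theorem known to us bounds the quotient directly, as Mu, Hsu, and Goldfarb do for symmetric tensors [7, Lemma 2.3 and Corollary 2.4]. For a nonsymmetric tensor it has three steps. The scale of the approximation is optimized out. The resulting quotient is bounded by extracting a maximum and applying the Cauchy–Schwarz inequality. Finally, equality is traced back through these estimates.

That proof is already short. Our simplification is to complete the square in a whole factor instead of in the scale, because after that nothing is left to estimate. The result is identity (3.2), which is checked by expansion and displays the optimal value and all the minimizers together. We need no dual problem, Lagrange multipliers, compactness, SVD, or Cauchy–Schwarz inequality.

Eliminating one factor is a standard device. It underlies alternating least squares [3], and it is used to compute the geometric measure of entanglement [5], in particular for diagonal $2\times2\times2$ tensors [8, Section 2.3.4]. Our contribution is its use, in the form (3.2), as a complete proof of the theorem. In Section 4 we also obtain from it the stability that is remarked on in [10]. The local convergence theorems of [10, Section 4] are separate results and are not treated here.

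All tensors are real, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Frobenius norm and inner product. A rank-one tensor is an outer product of vectors, possibly zero. A *best rank-one approximation* to $A$ is a global solution of

$$\min\ \|A-X\|^2\quad\text{over all rank-one tensors } X. \tag{1.1}$$

The *incremental rank-one approximation algorithm* outputs any such $X$, replaces $A$ by $A-X$, and repeats until the remainder is zero. We work with three indices, and explain in Section 3 why this covers every higher order.

## 2. An equivalent rank-one formulation.

Any third order rank-one tensor can be written as $X=x\otimes y\otimes z$ with $\|y\|=\|z\|=1$ and $x$ unrestricted. For $A=[a_{ijk}]$, let $u_i=\sum_{j,k}a_{ijk}y_jz_k$. Then $\langle A,X\rangle=x^Tu$ and $\|X\|=\|x\|$, so completing the square gives

$$\|A-X\|^2=\|A\|^2-\|u\|^2+\|x-u\|^2. \tag{2.1}$$

## 3. Orthogonally decomposable tensors.

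DEFINITION 3.1. *An orthogonal decomposition of a tensor $A$ is an expression $A=T_1+\cdots+T_F$ with nonzero rank-one terms such that, in each index position, the factors of $T_1,\dots,T_F$ are mutually orthogonal.*

The terms are mutually orthogonal tensors, so $A=0$ exactly when $F=0$. Suppose that $F\ge1$ and that $A$ has order $r\ge3$. Let $\lambda_p=\|T_p\|$ and $\sigma=\max_p\lambda_p>0$.

We first choose coordinates. Merge the last $r-2$ indices into one; the merged factors remain mutually orthogonal. Pad with zeros so that all three indices run from $1$ to $n$. For each index, take an orthonormal basis that begins with the normalized factors of $T_1,\dots,T_F$. Then

$$T_p=\lambda_p\,e_p\otimes e_p\otimes e_p, \tag{3.1}$$

and we put $\lambda_i=0$ for $i>F$. These operations preserve distances and send rank-one tensors to rank-one tensors. They can only enlarge the set of candidates in (1.1). Hence, if the minimizers in the new coordinates are among the $T_p$, they are also exactly the minimizers of the original problem.

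In (2.1) we now have $u_i=\lambda_iy_iz_i$. Since $\sum_{j,k}y_j^2z_k^2=1$, we obtain

$$\boxed{\ \|A-X\|^2-\big(\|A\|^2-\sigma^2\big)=\sum_i(x_i-\lambda_iy_iz_i)^2+\sum_{j,k}(\sigma^2-\lambda_j^2\delta_{jk})\,y_j^2z_k^2,\ } \tag{3.2}$$

where $\delta_{jk}$ is the Kronecker delta. Indeed, both sides expand to $\sigma^2-2\sum_i\lambda_ix_iy_iz_i+\sum_ix_i^2$.

Every summand on the right is nonnegative, and the left side is zero when $X$ is a term of norm $\sigma$. Therefore $X$ solves (1.1) if and only if every summand vanishes. In that case, the second sum shows that

$$y_j\ne0\ \text{ and }\ z_k\neq0\quad\Longrightarrow\quad j=k\ \text{ and }\ \lambda_j=\sigma .$$

Thus $y=\pm e_p$ and $z=\pm e_p$ for a single $p$ with $\lambda_p=\sigma$. The first sum then gives $x=\lambda_py_pz_pe_p$, so that $X=T_p$.

Subtracting $T_p$ leaves an orthogonal decomposition with $F-1$ terms. By induction, every run of the algorithm outputs $T_1,\dots,T_F$, each once, and then stops. The algorithm sees only $A$, so one and the same run lists the terms of every orthogonal decomposition of $A$. We have proved the following theorem.

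THEOREM 3.2 (Zhang and Golub). *Let $A$ be a real tensor of order at least three with an orthogonal decomposition $A=T_1+\cdots+T_F$. Then this decomposition is unique up to the order of its terms. Every run of the incremental rank-one approximation algorithm stops after $F$ steps and outputs these terms, in order of nonincreasing norm.*

The identity also shows where matrices differ. Without the third factor, the last sum in (3.2) becomes $\sum_j(\sigma^2-\lambda_j^2)y_j^2$. The condition $j=k$ disappears, and $y$ is free to mix singular vectors that share the largest singular value.

## 4. Stability under perturbation.

This section is not needed for Theorem 3.2. In [10], stability is inferred from the nonsingularity of a Jacobian matrix. Here we obtain an explicit bound from (2.1), by showing that every rank-one tensor is outperformed by some term of the decomposition, with a definite margin. The choice of that term is modeled on the choice made in [7, Section 2.2].

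THEOREM 4.1. *Let $A=T_1+\cdots+T_F$, with $F\geq1$, be an orthogonal decomposition of a real tensor of order at least three. For every rank-one tensor $X$ there is a $p\in\{1,\dots,F\}$ such that*

$$\|A-X\|^2\ \ge\ \|A-T_p\|^2+\tfrac14\|X-T_p\|^2. \tag{4.1}$$

*Proof.* Use the coordinates (3.1), with $X=x\otimes y\otimes z$ and $u_i=\lambda_iy_iz_i$ as before. Choose $p\le F$ to maximize $\lambda_p|u_p|$. Since $\sum_i|y_iz_i|\le\frac12\sum_i(y_i^2+z_i^2)=1$, we have

$$\|u\|^2=\sum_i\lambda_i|u_i|\,|y_iz_i|\le\lambda_p|u_p|\le\tfrac12(\lambda_p^2+u_p^2).$$

Put $b=\lambda_p^2-\|u\|^2$ and $d=\|u-u_pe_p\|^2=\|u\|^2-u_p^2$. The last display says that $d\le b$. Applying (2.1) first to $A$ and then to $T_p$, we find

$$\begin{aligned}
\|A-X\|^2-\|A-T_p\|^2&=b+\|x-u\|^2,\\
\|T_p-X\|^2&=b+d+\|x-u_pe_p\|^2.
\end{aligned}$$

Since $\|x-u_pe_p\|^2\le2\|x-u\|^2+2d$, the second line is at most $4b+2\|x-u\|^2$. This is at most four times the first line. □

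THEOREM 4.2. *Let $A$ be as in Theorem 4.1, and let $E$ be any real tensor of the same size. Suppose that $X_s$ is a best rank-one approximation to $A+E-X_1-\cdots-X_{s-1}$ for $s=1,\dots,F$. Then the terms of $A$ can be numbered so that*

$$\|X_s-T_s\|\le8\cdot9^{\,s-1}\|E\|,\qquad s=1,\dots,F.$$

*Proof.* Apply Theorem 4.1 to $X_1$, and renumber so that $p=1$. Expanding the inequality $\|A+E-X_1\|^2\le\|A+E-T_1\|^2$ and using (4.1), we get

$$\tfrac14\|X_1-T_1\|^2\le\|A-X_1\|^2-\|A-T_1\|^2\le2\langle E,X_1-T_1\rangle\le2\|E\|\,\|X_1-T_1\|.$$

Hence $\|X_1-T_1\|\le8\|E\|$. The remainder is $(T_2+\cdots+T_F)+E'$, where $E'=E+T_1-X_1$ satisfies $\|E'\|\le9\|E\|$. The result follows by induction on $F$. □

Perturbation bounds that need no gap between the $\lambda_p$ are already known. For symmetric tensors and sufficiently small perturbations, [7, Theorem 3.1] shows that the errors do not accumulate from step to step. The bounds in [1] compare two orthogonally decomposable tensors, with an absolute constant. Both works measure the perturbation in the smaller spectral norm, and they are sharper than Theorem 4.2 in these respects. The merit of Theorem 4.2 is its short proof, which needs neither symmetry nor any assumption on the size or structure of $E$.

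## 5. Conclusions.

For a real orthogonally decomposable tensor of order at least three, the excess error of a rank-one approximation is the sum of squares (3.2). Its zeros are the largest terms of the decomposition, and this gives both the correctness of the incremental algorithm and uniqueness. The same completion of the square yields the growth inequality (4.1), and with it stability.

We have not tried to optimize the constant $1/4$ in (4.1). It would be interesting to know its best value, and whether the factor $9^{s-1}$ in Theorem 4.2 can be removed by an equally short argument.
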